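# Efficient learning of log-linear models of unbounded degree from Glauber dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A log-linear model describes a distribution on $n$ binary variables by $m$ weighted features. When the features involve $k$ variables, the known algorithms for learning it from independent samples take time $n^{\Theta(k)}$, and a reduction from noisy parity suggests that this is unavoidable. Observing the Glauber dynamics is known to remove this barrier, but only for models of bounded degree. This work removes the degree assumption. Given only the usual bound $\lambda$ on the total weight at each variable, we recover all weights to total error $\varepsilon$ in time $(2ke^\lambda)^{O(k)}(nm/\varepsilon)^{O(1)}$, with absolute constants in both exponents. One trajectory from an arbitrary start suffices, and no mixing or minimum weight is assumed. For constant $\lambda$, the features may also be restricted to contexts of any length, and the time is then $Q^{O(\log\log Q)}$ with $Q=2^knm/\varepsilon$.

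## 1. Introduction and Motivation

This paper gives an algorithm that learns a log-linear model, or Markov random field, by watching it evolve. These models represent a log-probability as a weighted sum of features, and learning them includes finding out which features are present [10]. There are about $n^k$ candidates of order $k$, while a useful model has far fewer. We ask whether the cost of learning can follow the size of the model instead of the number of candidates.

With independent samples the answer appears to be negative. After Bresler's work on Ising models [6], Klivans and Meka [16] and Hamilton, Koehler and Moitra [14] learned models of order $k$ in time $n^{O(k)}$. The algorithm of [16] needs no degree bound. It relies on the *width*, the largest total weight of the features containing one variable. However, a model with a single feature already generates an instance of sparse parity with noise, for which time $n^{\Omega(k)}$ is conjectured to be necessary [7, 16].

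Bresler, Gamarnik and Shah [8] proposed learning from the Glauber dynamics instead. For pairwise models this is now possible under a width bound [13], from changes of state alone [12], and for Gaussian variables [18, 22]. The closest work to ours is that of Gaitonde, Moitra and Mossel [11], who showed that dynamics bypass the noisy parity barrier. They find the dependency graph by a pairwise test on short windows and then fit the model inside each neighborhood. This depends on bounded degree: a neighborhood of size $n^{\Omega(1)}$ again contains $n^{\Omega(k)}$ candidates. To our knowledge, it has remained open whether the barrier can be bypassed under the width assumption alone. We show that it can. Table 1 compares the guarantees.

| Method | Data | Assumptions besides constant width | Time |
|---|---|---|---|
| [16] | independent samples | order $k$ | $n^{O(k)}$ |
| [13] | trajectory | order 2 | polynomial |
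| [11] | trajectory | constant order, degree and minimum weight | $\tilde O(n^2)$ |
| Theorem 1 | trajectory | order $k$ | $(2k)^{O(k)}(nm/\varepsilon)^{O(1)}$ |
| Theorem 2 | trajectory | order $k$ within contexts of any length | $Q^{O(\log\log Q)}$, $Q=2^knm/\varepsilon$ |

*Table 1: Guarantees for learning binary log-linear models.*

Theorem 2 covers, in particular, features that are arbitrary conjunctions. For polynomial $m$ and $1/\varepsilon$ it takes time $n^{O(\log\log n)}$, whereas enumerating the conjunctions of non-negligible probability takes $n^{\Theta(\log n)}$.

Our method grows candidate sets one variable at a time. This scheme comes from learning with uniform random walks [9] and with local membership queries [2]. Here the walk is governed by the unknown model and no queries are allowed, so we need two further ingredients. The first estimates what a few variables would do if all the others stood still, by extrapolating to zero from windows in which the others move. Extrapolation of this kind is used in quantum error mitigation [21] and in Hamiltonian learning [19], and we bound its error with a scale of norms, as in Cauchy–Kovalevskaya theory [17]. The second is a score, built from commutators of updates, that detects every significant interaction and is large on few sets. Bakshi, Liu, Moitra and Tang [3] avoid enumeration in a related quantum problem, where the learner controls the system.

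Section 2 fixes notation, and Section 3 identifies the costs of the direct approach. Section 4 treats bounded order and Section 5 treats long contexts. Section 6 summarizes the computation and shows that the dependence on $m$ is necessary. Section 7 concludes. The technical lemmas are proved in the appendices.

## 2. Background and Notation

### 2.1 Configurations and differences

For $x\in\{-1,1\}^n$, let $x^A$ be $x$ with the coordinates in $A$ flipped, and write $g^A(x)=g(x^A)$. We identify a function $g$ with its multilinear expansion $\sum_S g_S\chi_S$, where $\chi_S(x)=\prod_{j\in S}x_j$. Put

$$\Delta_jg=g^{j}-g,\qquad \Delta_T=\prod_{j\in T}\Delta_j,\qquad \partial_Tg=\sum_{S\supseteq T}g_S\chi_{S\setminus T}.$$

Then $\Delta_Tg=(-2)^{|T|}\chi_T\,\partial_Tg$.

We use the shrinkage $\operatorname{shr}_\delta(u)=\operatorname{sign}(u)\max(|u|-\delta,0)$. If $|u-v|\le\delta$, then $\operatorname{shr}_\delta(u)$ lies between $0$ and $v$, and

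$$|\operatorname{shr}_\delta(u)-v|\le\min(2\delta,|v|).\tag{1}$$

### 2.2 Log-linear models

A *feature* is a function $f(x)=\chi_I(x)\,\mathbf 1[x_C=y]$, where $I$ and $C$ are disjoint and $|I|\le k$. Its *context* is the assignment $x_C=y$, its *scope* is the nonempty set $I\cup C$, and its *length* is $|I\cup C|$. A model is a distribution $\mu=\mu_\psi\propto e^\psi$, where $\psi=\sum_f\theta_ff$ has at most $m$ features. It has *width* at most $\lambda$ if, for every $i$,

$$\sum_{f:\ i\in\operatorname{scope}(f)}|\theta_f|\le\lambda .$$

We assume $k,\lambda\ge1$ and $0<\varepsilon\le1/2$. Empty contexts give the ordinary Markov random fields of order $k$. General contexts give context-specific interaction models [15].

A feature has $2^{|C|}$ nonzero multilinear coefficients, each equal to $\pm2^{-|C|}$. Hence

$$\sum_{S\ni i}|\psi_S|\le\lambda\quad\text{for every } i.\tag{2}$$

We call $\psi$ *$(K,\lambda)$-bounded* if it satisfies (2) and has degree at most $K$. Throughout,

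$$\Lambda=2Ke^\lambda,\qquad \kappa=\frac1{1+e^{2\lambda}},\qquad \rho=\frac{e^{-6\lambda}}{4K}.$$

Both $1/\kappa$ and $1/\rho$ are $\Lambda^{O(1)}$.

### 2.3 Glauber dynamics

Each site $j$ is updated at the times of an independent Poisson clock of rate one. An update in state $x$ flips $j$ with probability

$$c_j(x)=\frac1{1+e^{-h_j(x)}},\qquad h_j=\Delta_j\psi.$$

By (2), $|h_j|\le2\lambda$ and $\kappa\le c_j\le1-\kappa$. Also $c_j(x^j)=1-c_j(x)$ and $\mu(x)c_j(x)=\mu(x^j)c_j(x^j)$.

As in [8, 11, 13], the learner sees the initial state and the time, site and outcome of every update, including updates that do not flip. It is given $m,k,\lambda,\varepsilon$. Running time counts arithmetic operations and includes reading the trajectory. An algorithm stops if it exceeds its time budget.

Cut a stretch of the trajectory into $N$ *blocks* of duration two, and let the *checkpoint* $a_r$ be the state at the middle of block $r$. Let $\nu_r$ be its conditional law given the trajectory up to the start of that block. The *checkpoint distribution* is $\nu=N^{-1}\sum_r\nu_r$. It is random and may be far from $\mu$. We use only that it is a mixture of time-one laws of the dynamics.

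## 3. Reading interactions from a trajectory

This section expresses the weights through local quantities and explains why measuring them directly is too expensive. First we note that the dependency graph may be of little help.

**Example 1.** Split the variables into groups of size $\sqrt n$. In each group, give every pair the weight $n^{-1/2}$, and add $n$ evenly spread features of order $k\ge3$ and weight $n^{-1/2}/k$. The width is $O(1)$ and $m=O(n^{3/2})$. The graph is a union of cliques whatever the higher-order features are, and each neighborhood contains $\Theta_k(n^{(k-1)/2})$ candidates.

As in the canonical parameterization [1], we expand around a reference configuration, which we draw from $\nu$. For $\emptyset\ne S\subseteq T$, define

$$b(S,T)=\mathbb E_\nu\big[\chi_{T\setminus S}\,\partial_T\psi\big].$$

Taylor's formula for multilinear polynomials gives

$$G_S(p):=\mathbb E_{a\sim\nu}\,\partial_S\psi\big((1-p)a\big)=\sum_{T\supseteq S}(-p)^{|T\setminus S|}\,b(S,T),\qquad G_S(1)=\psi_S.\tag{3}$$

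A feature contributes to $\partial_T\psi(a)$ only if its scope contains $T$ and $a$ satisfies its context outside $T$. For pairs, this is the rule for fully contextualized dependencies in [20]. It will imply that few terms of (3) matter.

The quantity $\partial_T\psi(a)$ is determined by the updates of $T$ while the other variables stay at $a$. Measuring it to accuracy $\eta=1/\operatorname{poly}(nm)$ meets three obstacles.

1. There are $n^{\Theta(k)}$ sets $T$ to examine.
2. The other variables move. A window of duration about $\eta$ makes their effect negligible, but it contains an update of every site of $T$ only with probability about $\eta^{|T|}$.
3. We observe probabilities rather than log-odds, and the paths between configurations of $T$ have unknown probabilities. Correcting for this by polynomial approximation takes about $\log(1/\eta)$ updates in one window, at a cost of $\eta^{-\Theta(\log\log(1/\eta))}$.

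## 4. Approach for efficient learning

We address the first obstacle by a pruned search, the second by extrapolation, and the third by a score that uses only $O(|T|)$ updates. In this section and in Appendix A, $\psi$ is $(K,\lambda)$-bounded and all implied constants are absolute.

### 4.1 Preliminary definitions

An operator of the form $(Wg)(x)=w(x)g(x^B)$ has *value* $w$ and *displacement* $B$. A product $WW'$ has value $w(x)w'(x^B)$ and displacement $B\triangle B'$. The commutator $[W,W']=WW'-W'W$ is therefore of the same form.

**Definition 1 (Words).** The *letters* are the operators "flip" and "hold",

$$(F_jg)(x)=c_j(x)g(x^j),\qquad (H_jg)(x)=(1-c_j(x))g(x).$$

A *word* $\omega$ is a product of letters. Its value $\omega(x)$ is the probability of the indicated outcomes when these updates, and no others, are performed from $x$ in left-to-right order.

Let $W$ be a signed sum of words with displacement $B$, and let $W^\dagger$ be obtained by reversing each word. Reversibility gives $\mu(x)\omega(x)=\mu(x^B)\omega^\dagger(x^B)$ for each word. Thus

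$$WW^\dagger\ \text{ has value }\ w(x)^2\frac{\mu(x)}{\mu(x^B)},\qquad e^{-2\lambda|B|}\le\frac{\mu(x)}{\mu(x^B)}\le e^{2\lambda|B|}.\tag{4}$$

**Definition 2 (Probes).** A *probe* is a formal product of factors, defined recursively. The probes of $\{i\}$ are the empty product and $H_i$. For $j>\max T$, the probes of $T\cup\{j\}$ arise from a probe of $T$ by one of these moves:

- (a) replace a factor $X$ by the factor $[F_j,X]$;
- (b) replace a factor $X$ by the two factors $[H_j,X]\,F_j$;
- (c) insert a factor $[F_j,H_l]$, with $l\in T$, at any position.

A probe of a set of size $t$ has at most $t$ factors, so it admits at most $4t^2$ moves for each $j$. The set therefore has at most $(2t)^{2t}$ probes. Each has displacement $T\setminus\{\min T\}$ and expands into a signed sum of at most $2^t$ words of length at most $2t$.

**Definition 3 (Score).** The *score* $\operatorname{sc}(T)$ is the sum, over the probes $W$ of $T$, of the mean under $\nu$ of the value of $WW^\dagger$. By (4), each summand is nonnegative.

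**Example 2.** The probe $[F_j,H_i]$ of $\{i,j\}$ has value $-c_j\Delta_jc_i$. It vanishes at $x$ exactly when variables $i$ and $j$ are independent given the remaining coordinates of $x$. Its square plays the role of the pairwise statistic of [11].

### 4.2 Search algorithm

**Algorithm 1:** $\operatorname{search}(d,\gamma)$, for $d\le K$ and $0<\gamma<1$.

1. Put $\zeta=\gamma^2\Lambda^{-C_0d}$, for a sufficiently large absolute constant $C_0$. Retain all singletons.
2. For $t=1,\dots,d-1$, each retained set $T$ of size $t$ and each $j>\max T$, estimate $\operatorname{sc}(T\cup\{j\})$ within $\zeta/3$. Retain $T\cup\{j\}$ if the estimate is at least $2\zeta/3$.
3. Return the family $\mathcal T$ of all subsets of retained sets.

All estimates are computed from the same $N$ blocks, using Lemma 1 below.

### 4.3 Efficient learning of models of bounded order

**Theorem 1.** *Let $\psi$ have at most $m$ features, all with empty context and order at most $k$, and width at most $\lambda$. There is an algorithm that observes one trajectory from an arbitrary start, runs in time*

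$$(2ke^\lambda)^{O(k)}\,(nm/\varepsilon)^{O(1)},$$

*and with probability at least $9/10$ returns a polynomial $\hat\psi$ with $\sum_S|\hat\psi_S-\psi_S|\le\varepsilon$, all of whose monomials occur in $\psi$.*

In particular, $e^{-2\varepsilon}\le\mu_{\hat\psi}/\mu\le e^{2\varepsilon}$ everywhere. If every nonzero coefficient exceeds $\varepsilon$ in absolute value, the set of monomials is recovered exactly.

*Proof.* We use Lemmas 2 and 5, stated after this proof. Take $K=d=k$, fix $\gamma$ at the end, and put $\xi=m^22^k\gamma$. At most $m2^k$ sets $T$ have $\partial_T\psi\not\equiv0$.

1. *Finding the support.* Run $\operatorname{search}(k,\gamma)$. If a nonempty $S$ is not in $\mathcal T$, then no superset $T$ of $S$ is in $\mathcal T$, so $|b(S,T)|\le\gamma$ by Lemma 5. By (3), $|\psi_S|\le m2^k\gamma$. Hence the part $\psi^{\mathcal T}$ of $\psi$ supported on $\mathcal T$ satisfies $\|\psi-\psi^{\mathcal T}\|_\infty\le\xi$.

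2. *Fitting.* Take $N'$ new blocks. From now on $\nu$ and $b$ refer to them. Let $\Psi$ be the convex set of polynomials that are supported on $\mathcal T\setminus\{\emptyset\}$ and satisfy (2). It contains $\psi^{\mathcal T}$.

   We use a pseudolikelihood loss [5]. The loss of $\phi$ on a block is minus the log-probability that $\phi$ gives to the outcome of the first update after the checkpoint. It is zero if the block has no such update. On $\Psi$ this loss is convex, at most $3\lambda$, and $2$-Lipschitz in the $\ell_1$ norm of the coefficients.

   Let $\mathcal L(\phi)$ be the average over blocks of its conditional expectation at the start of the block. Apply Azuma's inequality on an $\ell_1$ net of $\Psi$ of radius $\xi^2/8$ and size $O(\lambda|\mathcal T|/\xi^2)^{|\mathcal T|}$. For $N'=(\lambda|\mathcal T|/\xi)^{O(1)}$, with probability $0.99$, the empirical loss is within $\xi^2$ of $\mathcal L$ throughout $\Psi$, and the checkpoint average of each $\chi_A$ with $A\in\mathcal T$ is within $\xi$ of $\mathbb E_\nu\chi_A$.

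   The excess loss is an average of Bernoulli divergences:

   $$\mathcal L(\phi)-\mathcal L(\psi)=\frac{1-e^{-n}}n\sum_i\mathbb E_\nu\,\mathrm{KL}\big(c_i^{(\psi)}\,\big\|\,c_i^{(\phi)}\big).$$

   The second derivative of $\log(1+e^u)$ lies in $[\kappa^2,1/4]$ for $|u|\le2\lambda$. So each divergence lies between $\kappa^2v^2/2$ and $v^2/8$, where $v=\Delta_i(\phi-\psi)$.

   By convex programming, find $\phi\in\Psi$ whose empirical loss is within $\xi^2$ of the minimum. Comparison with $\psi^{\mathcal T}$ shows that its excess loss is at most $4\xi^2$. Hence $\mathbb E_\nu(\Delta_i(\phi-\psi))^2\le16n\xi^2/\kappa^2$ for every $i$. Lemma 2, applied to $\partial_i(\phi-\psi)$ for some $i\in T$, gives

   $$\mathbb E_\nu|\partial_T(\phi-\psi)|\le\Lambda^{O(k)}\sqrt n\,\xi\qquad(1\le|T|\le k).\tag{5}$$

3. *Recovering the coefficients.* Let $\hat b(S,T)$ be the checkpoint average of $\chi_{T\setminus S}\,\partial_T\phi=\sum_{A\supseteq T}\phi_A\chi_{A\setminus S}$. It is zero for $T\notin\mathcal T$, and it is always within $\lambda\xi$ of the corresponding mean under $\nu$. By (5), all the $\hat b(S,T)$ are within $\delta=\Lambda^{O(k)}\sqrt n\,\xi$ of $b(S,T)$. Set

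   $$\tilde\psi_S=\sum_{T\supseteq S}(-1)^{|T\setminus S|}\operatorname{shr}_\delta\big(\hat b(S,T)\big).$$

   By (1) and (3), $|\tilde\psi_S-\psi_S|\le\eta:=2\delta m2^k$ for every nonempty $S$. Return $\hat\psi_S=\operatorname{shr}_\eta(\tilde\psi_S)$, with $\hat\psi_\emptyset=0$. By (1), no false monomial appears and the total error is at most $2\eta m$.

This error is at most $\varepsilon$ for $\gamma=\varepsilon/(\Lambda^{O(k)}\sqrt n\,m^4)$. Only pairs $S\subseteq T\in\mathcal T$ are processed, so Lemma 5 gives the time bound. ∎

The following lemmas justify the search. The first four are proved in Appendix A.

**Lemma 1 (Estimating words).** *Let $\ell\ge1$ and $0<\eta<1$. From $N=(\ell\Lambda)^{O(\ell)}\eta^{-10}\log(2n)$ blocks one can estimate $\mathbb E_\nu[\chi_B\,\omega]$, for any set $B$ with $|B|\le\ell$ and any word $\omega$ of length at most $\ell$. With probability $0.98$, all these estimates are simultaneously within $\eta$, and each takes time $(nN)^{O(1)}$.*

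**Lemma 2 (Taking differences).** *For every function $g$ and every $A$ with $|A|\le K$,*
$$\mathbb E_\nu|\partial_Ag|\le\Lambda^{O(|A|)}(\mathbb E_\nu g^2)^{1/2}.$$

**Lemma 3 (Scores detect interactions).** *If $1\le|T|\le K$, then $\mathbb E_\nu(\partial_T\psi)^2\le\Lambda^{O(|T|)}\operatorname{sc}(T)$.*

**Lemma 4 (Scores are summable).** *If $1\le t\le K$, then $\sum_{|T|=t}\operatorname{sc}(T)\le n\Lambda^{O(t)}$.*

**Lemma 5 (Search).** *With probability $0.98$, Algorithm 1 takes time $\Lambda^{O(d)}(n/\gamma)^{O(1)}$ and returns at most $n\Lambda^{O(d)}\gamma^{-2}$ sets. They include every nonempty $T$ with $|T|\le d$ and $\mathbb E_\nu|\partial_T\psi|\ge\gamma$.*

*Proof.* A score is a signed sum of the means of at most $(4d)^{2d}$ words of length at most $4d$. Since $d\le K$, Lemma 1 gives all scores within $\zeta/3$ at the stated cost.

Let $T$ be as in the statement, and let $T'$ be a nonempty initial segment of $T$. Lemma 2, with $g=\partial_{T'}\psi$ and $A=T\setminus T'$, gives $\mathbb E_\nu(\partial_{T'}\psi)^2\ge\gamma^2\Lambda^{-O(d)}$. Lemma 3 then gives $\operatorname{sc}(T')\ge\zeta$. So all initial segments are retained, including $T$.

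Conversely, every retained set of size at least two has score at least $\zeta/3$, and Lemma 4 bounds their number. Taking subsets costs a factor of at most $2^d$. ∎

## 5. Contexts of unbounded length

We now allow arbitrary contexts. Long features rarely act, but they make the series (3) long, and its ordinary truncations need not approximate its value at $p=1$. We sum it by analytic continuation. In this section and in Appendix B, implied constants may depend on $\lambda$.

**Theorem 2.** *Let $\psi$ have at most $m$ features $\chi_I\mathbf 1[x_C=y]$, with $|I|\le k$ and $C$ arbitrary, and width at most $\lambda$. Put $D=k+\lceil\log_2(nm/\varepsilon)\rceil$. There is an algorithm that observes one trajectory from an arbitrary start, runs in time $D^{O(D)}$, and with probability at least $9/10$ returns a polynomial $\hat\psi$ satisfying (2) and*

$$\mathrm{KL}(\mu\,\|\,\mu_{\hat\psi})+\mathrm{KL}(\mu_{\hat\psi}\,\|\,\mu)\le\varepsilon.$$

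*Proof.* We use Lemmas 6–9, stated below. By Lemma 9 it suffices to estimate every nonconstant coefficient within some $\eta=e^{-O(D)}$, and then to apply $\operatorname{shr}_\eta$.

1. *Parameters.* Lemma 6, with accuracy $\eta/3$, provides $d_0=O(D)$ and multipliers $u_r$. We may take $d_0\ge D$. Put $d=2d_0$. By Lemma 7 there is $\delta=e^{-O(D)}$ such that, for every nonempty $S$,

   $$\max_r|u_r|\sum_{T\supseteq S,\ |T|\le d}\min(2\delta,|b(S,T)|)\le\eta/3.\tag{6}$$

   These choices do not depend on the lengths of the contexts.

2. *Features of length at most $K$, where $K\ge d$.* Run $\operatorname{search}(d,\delta)$. For $T\notin\mathcal T$ with $|T|\le d$, put $\hat b(S,T)=0$. This is within $\delta$ of $b(S,T)$ by Lemma 5. For $T\in\mathcal T$, Lemmas 8 and 1 give an estimate within $\delta$ from the same blocks. All words used have length $O(D)$ and are needed to accuracy $K^{-O(D)}$. So both $N$ and the running time are $K^{O(D)}$.

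   For $1\le|S|\le d_0$, set

   $$\tilde\psi_S=\sum_{T\supseteq S,\ |T\setminus S|\le d_0}(-1)^{|T\setminus S|}\,u_{|T\setminus S|}\operatorname{shr}_\delta\big(\hat b(S,T)\big),$$

   and set $\tilde\psi_S=0$ otherwise. By (1), (6) and Lemma 6, every nonconstant coefficient has error at most $2\eta/3$.

3. *Removing the length bound.* Take $K=C_1D^2$, for a sufficiently large integer $C_1=C_1(\lambda)$. Let $\psi'$ omit the features of length greater than $K$. Each nonconstant coefficient changes by at most $\lambda2^{-(K-k)}\le\eta/3$.

   Discard the first unit of time. Start the dynamics of $\psi'$ from the state then reached, and couple it to the true dynamics with the same clocks and random numbers. The chains can first separate at an update of $j$ only if the true state satisfies the context of an omitted feature outside $j$. By Auxiliary Lemma 3, the expected number of such updates during the $N$ blocks is at most

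   $$2Nnm\,(1-\kappa/2)^{K-k}.$$

   Since $\log(Nnm)=O(D\log K)$, this is below $0.01$ for large $C_1$. Outside this event, the algorithm sees a trajectory of $\psi'$, to which step 2 applies. The running time is $K^{O(D)}=D^{O(D)}$. ∎

The four lemmas hold for every model in Theorem 2 and each of its checkpoint distributions. Their accuracy parameters lie in $(0,1)$. The proofs are in Appendix B.

**Lemma 6 (Continuation).** *Let $d_0$ be at least a sufficiently large multiple of $k+\log(1/\eta)$. Then $|\psi_S|\le\eta$ whenever $|S|>d_0$. Moreover, there are explicit real numbers $u_0,\dots,u_{d_0}$, with $|u_r|=O(2^r)$, such that for every nonempty $S$,*

$$\Big|\psi_S-\sum_{T\supseteq S,\ |T\setminus S|\le d_0}(-1)^{|T\setminus S|}\,u_{|T\setminus S|}\,b(S,T)\Big|\le\eta.$$

**Lemma 7 (Small terms).** *Given $d$ and $\eta$, there is $\delta$ with $\log(1/\delta)=O(k+d+\log(m/\eta))$ such that, for every nonempty $S$,*
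$$\sum_{T\supseteq S,\ |T|\le d}\min(2\delta,|b(S,T)|)\le\eta.$$

**Lemma 8 (Differences from words).** *Let $\emptyset\ne S\subseteq T$, $|T|\le d$ and $M=d+\lceil\log(1/\delta)\rceil$. There is an explicit linear combination $P$ of the values of $e^{O(M)}$ words of length $O(M)$, with coefficients of size $e^{O(M)}$, such that $|b(S,T)-\mathbb E_\nu[\chi_SP]|\le\delta/2$.*

**Lemma 9 (From coefficients to distributions).** *There is $\eta=e^{-O(D)}$ with the following property. Suppose that, for every nonempty $S$, $\phi_S$ lies between $0$ and $\psi_S$ and is within $2\eta$ of $\psi_S$. Then $\phi$ satisfies (2), and $\mathrm{KL}(\mu\|\mu_\phi)+\mathrm{KL}(\mu_\phi\|\mu)\le\varepsilon$.*

## 6. Summary of the computation and comparison with a lower bound

Both algorithms have the same four steps.

1. Estimate word values by counting patterns of updates and extrapolating to duration zero.
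2. Use the resulting scores to grow the family $\mathcal T$.
3. Estimate $b(S,T)$ on $\mathcal T$, by regression in Theorem 1 and by Lemma 8 in Theorem 2.
4. Shrink these estimates, sum the series (3), and shrink the resulting coefficients.

The guarantees hold from every start. The failure probability can therefore be reduced to any $\alpha$ by repeating on $O(\log(1/\alpha))$ consecutive stretches and taking coordinatewise medians before the last shrinkage.

One might hope to drop $m$ from Theorem 1 and pay only a fixed power of $n$. This is impossible even with unlimited computation.

**Proposition 1.** *Fix $k\ge2$, $\lambda=2$ and $\varepsilon=3^{-k}$. For infinitely many $n$ and some $m=\Theta_k(n^{k-1})$, the guarantee of Theorem 1 requires a trajectory of duration $\Omega_k(m)$.*

*Proof.* Put $r=k-1$. Take a variable $x_0$ and $r$ groups of $B$ variables, with group averages $M_1,\dots,M_r$. Let $\psi=\operatorname{artanh}(1/2)\sum_{j\ne0}x_j$ and

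$$v=x_0\prod_{q=1}^r\frac{2M_q-1}3 .$$

Both $\psi$ and $\psi+v$ have order at most $k$, width at most $2$, and at most $m=(B+1)^r+n$ features. Their coefficients of $x_0$ differ by $3^{-r}>2\varepsilon$.

Under $\mu_\psi$ the groups are independent and $\mathbb E((2M_q-1)/3)^2\le1/B$. A flip changes $(2M_q-1)/3$ by $4/(3B)$. Hence $\sum_j\mathbb E(\Delta_jv)^2\le(4+2r)B^{-r}$.

Start both dynamics from $\mu_\psi$, so that the first is stationary. An update of $j$ contributes divergence at most $(\Delta_jv)^2/8$. The divergence between the trajectory laws up to time $s$ is therefore at most $skB^{-r}/2$. A successful learner distinguishes these laws, so Pinsker's inequality gives $s=\Omega(B^r/k)$. ∎

## 7. Conclusions

Bounded degree is not needed to bypass the noisy parity barrier. Under a width bound alone, one Glauber trajectory identifies a model of any fixed order in time polynomial in its size, with an exponent that does not depend on the order. Contexts of arbitrary length cost a doubly logarithmic factor in the exponent.

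Three questions remain. We have not optimized the exponent in Theorem 1, and for bounded degree the algorithm of [11] is much faster. We do not know whether Theorem 2 can be made polynomial. Finally, our words use updates that do not flip, and it would be useful to work from flips alone, as [12] does for Ising models.

## Appendix A. Lemmas for the search

The proofs use the norms

$$\|g\|_\sigma=\sum_{A\subseteq[n]}\sigma^{|A|}\|\Delta_Ag\|_\infty,\qquad0\le\sigma\le1.$$

They increase with $\sigma$, and $\|g\|_0=\|g\|_\infty$. Their other properties are in Appendix C.

**Proof of Lemma 1.** For the empty word, use the checkpoint average of $\chi_B$. Otherwise let $\omega=G_1\cdots G_t$, with $t\le\ell$, and let $U$ be its set of sites. Let $\mathcal E_s$ be the event that the updates of $U$ during $[0,s]$ spell exactly $\omega$. Nothing is required of the other sites.

Between updates of $U$, the generator is $L=\sum_{j\notin U}c_j\Delta_j$. The prescribed sequence of sites occurs with probability $e^{-s|U|}s^t/t!$. Conditioning on its times gives

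$$g_x(s):=\frac{t!\,e^{s|U|}}{s^t}\Pr\nolimits_x[\mathcal E_s]=\mathbb E\big(e^{sv_1L}G_1\cdots e^{sv_tL}G_t\mathbf 1\big)(x),$$

where $v_1,\dots,v_t$ are the first $t$ spacings of $t$ uniform points in $[0,1]$. The right side is entire in $s$, and $g_x(0)=\omega(x)$.

*Taylor coefficients.* By Auxiliary Lemmas 1 and 2, for $0\le\sigma'<\sigma\le\rho$ and every letter $G$,

$$\|Gg\|_\sigma\le2\|g\|_\sigma,\qquad\|Lg\|_{\sigma'}\le\frac6{\sigma-\sigma'}\|g\|_\sigma.$$

In a product of the $t$ letters and $r\ge1$ copies of $L$, lower the index by $\rho/r$ at each $L$. The product, applied to $\mathbf 1$, is then bounded by $2^t(6r/\rho)^r$. In the coefficient of $s^r$, these products have total multiplier $(\sum_qv_q)^r/r!\le1/r!$. That coefficient is therefore at most $2^t(17/\rho)^r$ in absolute value.

*Extrapolation.* Put $\tau=\rho/800$, $M=\ell+\lceil\log_2(2/\eta)\rceil$, and $s_q=\tau(1+q/M)$ for $0\le q\le M$. The Lagrange coefficients for evaluation at zero are

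$$\alpha_q=\prod_{q'\ne q}\frac{M+q'}{q'-q},\qquad\sum_q|\alpha_q|\le\frac{(4M)^M}{M!}\le11^M.$$

At each node $17s_q/\rho\le1/22$, so the Taylor terms of degree above $M$ sum to at most $2^t22^{-M}$. The lower terms are extrapolated exactly. Hence

$$\Big|\sum_q\alpha_qg_x(s_q)-\omega(x)\Big|\le2^{t-M}\le\eta/2\quad\text{for every }x.$$

*Averaging.* In each block, measure time from the checkpoint $a$ and form

$$Z=\chi_B(a)\sum_q\alpha_q\,\frac{t!\,e^{s_q|U|}}{s_q^t}\,\mathbf 1[\mathcal E_{s_q}].$$

Then $|Z|\le(\ell\Lambda)^{O(\ell)}\eta^{-4}$. In block $r$, the conditional mean of $Z$ at the start of the block is within $\eta/2$ of $\mathbb E_{\nu_r}[\chi_B\omega]$. Azuma's inequality and a union bound over the $(2n)^{O(\ell)}$ pairs $(B,\omega)$ give the accuracy with probability $0.99$. With probability $0.99$ there are $O(nN)$ updates in all, which gives the time bound. ∎

**Proof of Lemma 2.** The number $\partial_Ag(x)$ is an average of terms $\pm g(x^{A'})$ with $A'\subseteq A$. It therefore suffices to bound $\mathbb E_\nu|g^A|$ for $t=|A|\ge1$. Put $s=\kappa^2\rho/(72\lambda t)$, so that $st\le1$ and $1/s=\Lambda^{O(1)}$. By the Markov property and Jensen's inequality, it suffices to treat the state $X$ at time $s$ from a fixed start.

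Call a list of update times and outcomes for the sites of $A$ a *script*. Let $P_y$ be the law of the updates outside $A$ when $A$ is forced to follow the script $y$. Given the clocks of $A$, the true joint law of $y$ and the outside updates is $P_y$ times the product of the probabilities of the outcomes in $y$. This product lies in $[\kappa^{|y|},1]$, where $|y|$ counts the updates.

Changing the script changes $c_j$ by at most $\sum_{l\in A}\|\Delta_lc_j\|_\infty$. So the chi-square divergence of one update of $j\notin A$ is at most

$$v_j=\kappa^{-2}\sum_{l\in A}\|\Delta_lc_j\|_\infty .$$

Auxiliary Lemma 2 gives $s\sum_jv_j\le1$. Given the outside clocks, the second moment of $dP_y/dP_{y'}$ under $P_{y'}$ is at most the product of $1+v_j$ over the updates. Averaging over these clocks bounds it by $\exp(s\sum_jv_j)\le e$.

Fix $z\in\{-1,1\}^A$, and let $y'$ update each site of $A$ exactly once, ending at $z$. By Cauchy–Schwarz, for every script $y$,

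$$\big(\mathbb E_{P_y}|g(z,X_{-A})|\big)^2\le e\,\mathbb E_{P_{y'}}\,g(z,X_{-A})^2.$$

Each clock of $A$ rings exactly once with total probability $(se^{-s})^t$. Averaging over the times in $y'$ therefore gives

$$\big(\mathbb E_{P_y}|g(z,X_{-A})|\big)^2\le e\,(\kappa se^{-s})^{-t}\,\mathbb E\,g(X)^2.$$

Take $z$ to be the negation of the final assignment in $y$. Take square roots, sum over the $2^{|y|}$ outcomes, and average over the clocks of $A$. Since $\mathbb E\,2^{|y|}=e^{st}\le e$, we obtain $\mathbb E|g(X^A)|\le\Lambda^{O(t)}(\mathbb Eg(X)^2)^{1/2}$. ∎

**Proof of Lemma 3.** Let $t=|T|$ and $i=\min T$, and let $E_j$ be the operator $g\mapsto g^j$. If $W$ has value $w$, then $[E_j,W]$ has value $\Delta_jw$. Thus $\Delta_T\psi$ is the value obtained by starting from multiplication by $h_i$ and commuting successively with $E_j$, for the remaining $j\in T$ in increasing order.

A *reciprocal at $l$* is multiplication by $1/(\alpha+\beta c_l)$, where $|\beta|\le1$ and $\alpha+\beta c_l\ge\kappa$. One example is $R_j=1/c_j$, for which $E_j=R_jF_j$. A *decorated probe* of a set is one of its probes with reciprocals at its sites inserted between the factors or at the ends. We start from

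$$h_i=\log\frac{c_i}{1-c_i}=\int_0^1(1-2H_i)\,\frac1{(1-s)(1-c_i)+sc_i}\,ds.$$

The integrand is a combination of decorated probes of $\{i\}$. Each has one reciprocal, and the absolute coefficients sum to $3$.

For a reciprocal $R$ at $l$ and any operator $X$, we have $[X,R]=\beta R[X,H_l]R$. Together with $E_j=R_jF_j$, this gives

$$[E_j,X]=R_j[F_j,X]+R_j[H_j,X]R_jF_j,\qquad[E_j,R]=\beta RR_j[F_j,H_l]R.$$

Apply the product rule for $[E_j,\cdot]$ to a decorated probe. Use the first identity on its factors and the second on its reciprocals. Every resulting term is a decorated probe obtained by move (a), (b) or (c). It has at most two more reciprocals, and its coefficient has absolute value at most one.

For a set of size $q$ there are at most $q$ factors and $2q$ reciprocals, so one term produces at most $6q$ terms. The final absolute coefficients thus sum to at most $(6t)^t$. Reciprocals have empty displacement, so each only multiplies the value by a number in $(0,1/\kappa]$. Consequently, for every $x$,

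$$|\Delta_T\psi(x)|\le(6t)^t\kappa^{-2t}\max_W|w(x)|,$$

where $W$ ranges over the probes of $T$. Square, bound the maximum by the sum, and use (4) and $t\le K$. ∎

**Proof of Lemma 4.** Put $\sigma_q=\rho(1-(q-1)/t)$ for $1\le q\le t$. Define the *mass* of a probe of a set of size $q$ as the product of the $\sigma_q$-norms of the values of its factors. It bounds the supremum of the value of the probe.

If $X$ has value $w$ and displacement $B$, with $|B|\le t$, then

$$[H_j,X]\ \text{ has value }\ w\,(c_j^B-c_j),\qquad[F_j,X]\ \text{ has value }\ c_j\Delta_jw-w\,(c_j^B-c_j).$$

Telescoping over $B$ and using Auxiliary Lemma 2 gives $\sum_j\|c_j^B-c_j\|_\rho\le72\lambda t/\rho$. Auxiliary Lemma 1 gives $\sum_j\|c_j\Delta_jw\|_{\sigma_{q+1}}\le(6t/\rho)\|w\|_{\sigma_q}$. For either commutator, the $\sigma_{q+1}$-norms of the values therefore sum over $j$ to at most $(78\lambda t/\rho)\|w\|_{\sigma_q}$.

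The additional letter in move (b) or (c) has norm at most $2$, and the norms of the untouched factors do not increase. There are at most $4t^2$ moves. So the total mass of all probes grows by a factor of at most $624\lambda t^3/\rho$ from one size to the next. It is at most $3n$ at size one, and hence at most $n\Lambda^{O(t)}$ at size $t$.

Finally, a probe has $|w|\le2^t$, so by (4) its contribution to the score is at most $2^te^{2\lambda t}$ times its mass. ∎

## Appendix B. Lemmas for long contexts

**Proof of Lemma 6.** A feature contributing to $\psi_S$ has $|C|\ge|S|-k$. Thus $|\psi_S|\le\lambda2^{k-|S|}$, which proves the first claim.

Put $\beta=\kappa/4$, and let $\Omega$ be the complex disc $|p-1/2|\le1/2+\beta$. For $p\in\Omega$, evaluate a feature at $(1-p)a$. A variable of $I$ contributes a factor of modulus $|1-p|\le2$. A context literal contributes $|1-p/2|\le1+\beta$ if $a$ satisfies it, and $|p/2|\le(1+\beta)/2$ otherwise. Differentiation in $S$ replaces some factors by constants of modulus at most one.

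By Auxiliary Lemma 3, the product over the undifferentiated literals has mean at most one, because $(1+\beta)(1-\kappa/4)\le1$. Only features whose scope contains $S$ contribute. Hence $|G_S|\le\lambda2^k$ on $\Omega$.

We now change variable, as in Barvinok's interpolation method [4]. Put $R=1/2+\beta$, $v=1/(2R)$, and

$$\pi(z)=\frac12+R\,\frac{z-v}{1-vz}.$$

This maps the closed unit disc onto $\Omega$, with $\pi(0)=0$ and $\pi(z_0)=1$ for $z_0=2v/(1+v^2)<1$. By Cauchy's estimate, the Taylor polynomial of $G_S\circ\pi$ of degree $d_0$, evaluated at $z_0$, differs from $G_S(1)=\psi_S$ by at most

$$\frac{\lambda2^kz_0^{d_0+1}}{1-z_0}\le\eta.$$

Let $u_r$ be the Taylor polynomial of $\pi^r$ of degree $d_0$, evaluated at $z_0$. It vanishes for $r>d_0$ because $\pi(0)=0$. Since $|\pi|\le2$, we have $|u_r|\le2^r/(1-z_0)$. Substituting (3) gives the formula. ∎

**Proof of Lemma 7.** Call a feature short if $|C|\le L$. At most $m2^{k+L}$ sets lie in the scope of a short feature, and they contribute at most $2\delta m2^{k+L}$.

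On every other set $T$, only long features contribute to $b(S,T)$. For such a feature, Auxiliary Lemma 3 gives $\mathbb E_\nu|\partial_Tf|\le(1-\kappa/2)^{|C|-d}$. The number of subsets of its scope of size at most $d$ is at most

$$2^k\sum_{q\le d}\binom{|C|}q\le2^k(4/\kappa)^d(1+\kappa/4)^{|C|}.$$

The features whose scope contains $S$ have total absolute weight at most $\lambda$. The whole sum is therefore at most

$$2\delta m2^{k+L}+\lambda2^k(8/\kappa)^d(1-\kappa/4)^L.$$

Choose $L$ to make the second term at most $\eta/2$, and then $\delta$ to do the same for the first. ∎

**Proof of Lemma 8.** Fix $i\in T$. We have

$$b(S,T)=(-2)^{-|T|}\,\mathbb E_\nu[\chi_S\Delta_T\psi],\qquad\Delta_T\psi=\sum_{A\subseteq T\setminus\{i\}}\pm h_i^A.$$

It suffices to approximate each $h_i^A$ uniformly within $\delta/2$.

Write $A=\{j_1,\dots,j_t\}$. Starting from $x$, flip these sites in order. Let $z_q$ be the holding probability of $j_q$ just before its flip, and put $z=1-c_i(x^A)$. All these numbers lie in $[\kappa,1-\kappa]$. The word

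$$H_{j_1}^{r_1}F_{j_1}\cdots H_{j_t}^{r_t}F_{j_t}H_i^r\quad\text{has value}\quad z^r\prod_qz_q^{r_q}(1-z_q).$$

Sum the product over all tuples with $r_1+\dots+r_t\le M'$. The result is the probability that $t$ independent geometric variables, with success probabilities at least $\kappa$, have sum at most $M'$. For $M'\ge2d/\kappa$, a Chernoff bound shows that it is $1-e^{-\Omega(M')}$.

Moreover,

$$h_i(x^A)=\log\frac{1-z}z=2\sum_{r\text{ odd}}\frac{(1-2z)^r}r,\qquad|1-2z|\le1-2\kappa.$$

Truncation at degree $M'$ gives a polynomial in $z$ with error $O(e^{-2\kappa M'})$ and coefficients $e^{O(M')}$. Multiply it by the preceding sum. The result is a combination of at most $2^{M'+t}(M'+1)$ word values, with words of length at most $2M'+t$. Taking $M'=O(M)$ gives the required accuracy. ∎

**Proof of Lemma 9.** Since $|\phi_S|\le|\psi_S|$, the polynomial $\phi$ satisfies (2). Under either $\mu$ or $\mu_\phi$, an assignment to $q$ variables thus has probability at most $(1-\kappa)^q$.

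Write $\psi_S-\phi_S=\beta_S\psi_S$ with $\beta_S\in[0,1]$, and let $g=\sum_{S\ne\emptyset}\beta_S\psi_S\chi_S$. The sum of the two divergences equals $\mathbb E_\mu g-\mathbb E_{\mu_\phi}g$.

Again call a feature short if $|C|\le L$. The part of $g$ supported on subsets of the scopes of short features is uniformly at most $2\eta m2^{k+L}$.

The remaining part is a sum, over the long features, of terms $\theta_f\chi_I\,v_f(x_C)$, where each coefficient of $v_f$ is at most $2^{-|C|}$ in absolute value. Parseval's identity gives $\sum_{z\in\{-1,1\}^C}v_f(z)^2\le1$. So $\mathbb E\,v_f^2\le(1-\kappa)^{|C|}$ under either distribution, and

$$\mathbb E|g|\le2\eta m2^{k+L}+m\lambda(1-\kappa)^{L/2}.$$

This is at most $\varepsilon/2$ for suitable $L=O(D)$ and $\eta=e^{-O(D)}$. ∎

## Appendix C. Auxiliary lemmas

**Auxiliary Lemma 1.** *For $0\le\sigma\le1$:*

1. *$\|g^B\|_\sigma=\|g\|_\sigma$ and $\|gu\|_\sigma\le\|g\|_\sigma\|u\|_\sigma$.*
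2. *If $0\le\sigma'<\sigma$, then $\sum_j\|\Delta_jg\|_{\sigma'}\le3\|g\|_\sigma/(\sigma-\sigma')$.*
3. *If $g\ge1$ everywhere and $\|g\|_\sigma-\|g\|_\infty\le1/2$, then $\|1/g\|_\sigma\le2$.*

*Proof.* Flips commute with differences. Induction on $|A|$ gives the Leibniz rule

$$\Delta_A(gu)(x)=\sum_{B\subseteq A}\Delta_Bg(x)\,(\Delta_{A\setminus B}u)(x^B).$$

These two facts prove part 1.

For part 2, use $\Delta_j\Delta_j=-2\Delta_j$. If $|B|=q\ge1$, the coefficient of $\|\Delta_Bg\|_\infty$ on the left is $q\sigma'^{\,q-1}+2q\sigma'^{\,q}\le3q\sigma'^{\,q-1}$. The binomial theorem gives $q\sigma'^{\,q-1}(\sigma-\sigma')\le\sigma^q$.

For part 3, put $u=1/g$. For nonempty $A$, isolate the term $B=\emptyset$ in the Leibniz expansion of $\Delta_A(gu)=0$. Summing over $A$ yields $\|u\|_\sigma\le1+\frac12\|u\|_\sigma$. ∎

**Auxiliary Lemma 2.** *If $\psi$ is $(K,\lambda)$-bounded, then for all $i$ and $l$,*

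$$\|c_i\|_\rho=\|1-c_i\|_\rho\le2,\qquad\sum_j\|\Delta_lc_j\|_\rho\le72\lambda/\rho.$$

*Proof.* Put $\sigma=1/(2K)$. Since $\|\chi_S\|_\sigma=(1+2\sigma)^{|S|}\le e$ for $|S|\le K$, condition (2) gives $\|h_i\|_\sigma\le6\lambda$. Hence $\|e^{-h_i}\|_\sigma\le e^{6\lambda}$.

Passing from $\sigma$ to $\rho$ multiplies each term with $A\ne\emptyset$ by at most $\rho/\sigma=e^{-6\lambda}/2$. Part 3 of Auxiliary Lemma 1, applied to $1+e^{-h_i}$, gives $\|c_i\|_\rho\le2$. The function $1-c_i$ is a flip of $c_i$, so it has the same norm.

For the second bound, use $\Delta_lh_j=\Delta_jh_l$ and

$$\Delta_lc_j=c_j\,c_j^{\,l}\;\Delta_lh_j\int_0^1e^{-(1-s)h_j-sh_j^{\,l}}\,ds.$$

The sum is at most $4e^{6\lambda}\sum_j\|\Delta_jh_l\|_\rho$. By part 2 of Auxiliary Lemma 1 and $\sigma-\rho\ge1/(4K)$, this is at most $288\lambda Ke^{6\lambda}=72\lambda/\rho$. ∎

**Auxiliary Lemma 3.** *Let $\psi$ satisfy (2), and let $X$ be the state of its dynamics at a fixed time at least one, from any start. Given a context $x_C=y$ and $\alpha\ge\beta\ge0$, put $Y_j=\alpha$ if $X_j=y_j$ and $Y_j=\beta$ otherwise. Then*

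$$\mathbb E\prod_{j\in C}Y_j\le\big(\alpha-\kappa(\alpha-\beta)/2\big)^{|C|}.$$

*The same bound holds under every checkpoint distribution.*

*Proof.* Condition on all clocks. If $j$ has not been updated, bound $Y_j$ by $\alpha$. Otherwise $Y_j$ is decided by the last update of $j$, and its conditional mean given all earlier outcomes is at most $\alpha-\kappa(\alpha-\beta)$. Take these conditional expectations in reverse chronological order.

The sites have been updated independently, each with probability at least $1-e^{-1}\ge1/2$. Averaging over the clocks proves the bound, and it is preserved under mixtures. ∎
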